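\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ab}{\bar{\mathcal{A}}}
\newcommand{\Act}{\operatorname{Act}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{Peak Age of Information under Tandems of Mixed Preemptive and Non-preemptive Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a source that updates a monitor through $N$ bufferless exponential servers with arbitrary rates, where each server is separately assigned the \emph{preemptive} or the \emph{non-preemptive} policy. For Poisson arrivals, we give an exact recursion for the mean and the Laplace transform of the peak age of information (PAoI) and of the age of information (AoI) under each of the $2^N$ assignments. If the assignment has a fixed number $m\ge2$ of blocks of equal policy, the mean PAoI takes at most $(1+o(1))N^{2m-1}/(2m-1)!$ unknowns. This number is optimal in the worst case, including the constant, among linear systems that hold for all rates and have coefficients affine in the rates. For stationary ergodic arrivals, we obtain the mean PAoI of the two pure assignments in closed form, and these two values bound the mean PAoI of every mixed assignment.
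\end{abstract}

\section{Introduction}
Monitoring and control applications depend on how fresh the information at the receiver is. The \emph{age of information} (AoI) \cite{Kaul} is the time since the newest delivered update was generated, and the \emph{peak AoI} (PAoI) \cite{Costa} is its value just before a delivery. An update usually crosses several relays, and these need not behave alike. One relay may abort a transmission in favor of a newer update, while the next must finish what it has started. We characterize the age over such a path, and we determine how large an exact linear description of the mean PAoI has to be.

\emph{Related works:}
Using stochastic hybrid systems (SHS) \cite{YatesKaul}, Yates \cite{Yates18,Yates20} found the mean and the distribution of the AoI for $N$ preemptive exponential servers in tandem. For non-preemptive servers, the authors of \cite{Kam18,Kam22} obtained the mean AoI for two servers and for three identical servers. Zou, Ozel and Subramaniam \cite{Zou} analyzed the mean AoI and PAoI of several two-server tandems, including a non-preemptive server followed by a preemptive one. The closest work is that of Sinha, Singhvi, Mankar and Dhillon \cite{Sinha}. For Poisson arrivals and any $N$, they compute the mean PAoI recursively when \emph{all} servers are preemptive or \emph{all} are non-preemptive. Their recursions follow one update and the single neighbor that can eliminate it. In a mixed tandem, an update can eliminate that neighbor at one server and be eliminated by a more distant one later, so following two updates is no longer enough.

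The occupancy of the servers does not depend on the policies. Its flows and throughput are studied in \cite{Bromberg,MS}. It is a system of coalescing random walks, and we borrow two standard tools for such systems: empty-interval probabilities \cite{DbA} and backward coalescing paths \cite{Arratia}. See \cite{GPTZ,Sniady} for recent developments. In those works the particles are indistinguishable, whereas the age depends on which update survives each collision. We know of no earlier exact analysis of mixed tandems for general $N$.

\emph{Contributions:}
Throughout, the servers are bufferless and exponential, and $m$ is the number of maximal blocks of consecutive servers with equal policy.
\begin{itemize}
\item For Poisson arrivals, Theorem~\ref{thm:mean} gives the mean PAoI under every assignment of policies. The case $m=1$ is the setting of \cite[Theorems 1 and 2]{Sinha}. For fixed $m\ge2$, the recursion has at most $(1+o(1))N^{2m-1}/(2m-1)!$ unknowns. Corollary~\ref{cor:dist} gives the transforms of the PAoI and the AoI with $O(N^{2m+1})$ unknowns. This includes the mean AoI of $N$ non-preemptive servers, which \cite{Sinha} leaves open.
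\item Theorem~\ref{thm:lower} gives a matching worst-case lower bound for the mean PAoI. It applies to linear systems that hold for all rates and have coefficients affine in the rates, such as balance and SHS equations. If $m$ may grow with $N$, such systems need exponentially many unknowns in the worst case.
\item For stationary ergodic arrivals and $m=1$, Theorem~\ref{thm:general} replaces the recursions by explicit formulas, which also bound every mixed tandem.
\end{itemize}

\section{System Model}
The source is node $0$, the servers are nodes $1,\dots,N$, and the monitor is node $N+1$. Nodes $0,\dots,N$ have independent Poisson clocks of positive rates $\mu_0=\lambda,\mu_1,\dots,\mu_N$. When clock $i$ rings, node $i$ passes its update, if it has one, to node $i+1$. The source always holds an update of age zero. If the receiving server is busy, a preemptive (P) server keeps the incoming update and a non-preemptive (NP) server keeps the resident one. Updates never overtake, so the incoming update is the younger of the two.

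We write $(a,a']=\{a+1,\dots,a'\}$, which is empty if $a\ge a'$, and $\mu_J=\sum_{j\in J}\mu_j$. The \emph{blocks} are the maximal runs of servers with equal policy,
\[
B_b=(k_{b-1},k_b],\qquad 0=k_0<k_1<\dots<k_m=N .
\]

The \emph{path} of an update moves on at every ring of its current server, whether or not the update has been discarded. Paths that meet stay together. A server is busy exactly when some path is there, and it then holds one of the corresponding updates. Running the clocks on the whole time axis defines the stationary regime, in which we work.

Let $\delta$ be the AoI at the monitor, $\nu$ the delivery rate, $T$ the age of a typical update at its delivery, and $A$ the PAoI. A peak is the sum of the age at the previous delivery and an inter-delivery time. Hence the mean PAoI is \cite{Costa}
\begin{equation}\label{eq:paoi}
\Ab=\E[T]+1/\nu .
\end{equation}

We will use the Karlin--McGregor formula \cite{KM} in the following form. Let $n$ walkers travel through the same sequence of nodes, independently until they meet, with exponential holding times whose rates depend only on the node. Suppose that walker $a$ is ahead of walker $a+1$, either because all start together from different nodes or because all start from one node at different times. Let $g_a$ be the density of the exit time of walker $a$. On the event that no two walkers meet, the exit times have density
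\begin{equation}\label{eq:KM}
\det[g_a(t_k)]_{a,k=1}^n,\qquad t_1<\dots<t_n .
\end{equation}
Indeed, for fully independent walkers, exchanging the futures of the first two that meet cancels all other contributions to the determinant.

\section{Age under Mixed Queues in Tandem}\label{sec:mixed}
Our recursion traces a question about the present contents of the servers backward in time. Call a set of servers \emph{idle} if all its members are idle. A \emph{state} is a pair $z=(Q,S)$, where $Q$ is a nonempty interval inside one block and $S$ is a set of servers disjoint from $Q$. If $Q$ is not idle, let $x_Q$ be the age of its youngest update when the block is P, and of its oldest update when the block is NP. For $s\ge0$, define
\[
f_z=e^{-sx_Q}\,\mathbf 1\{Q\text{ is not idle},\ S\text{ is idle}\}.
\]
We also allow two kinds of boundary pairs. A pair with $Q=\emptyset$ or $0\in S$ is \emph{null} and has $f_z=0$. A pair $(\{0\},S)$ is \emph{terminal} and has $f_z=\mathbf 1\{S\text{ is idle}\}$.

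For a set $V$, put $V^i=V\cup\{i\}$ if $i+1\in V$, and $V^i=V\setminus\{i\}$ otherwise. Thus $V^i$ consists of the nodes whose paths are in $V$ after a ring of clock $i$.

Let $Q\subseteq B_b$ and $k=k_{b-1}$. The set of \emph{children} of $z$ under ring $i$ is $C_i(z)=\{(Q^i,S^i)\}$, except when $i=k$ and $k+1\in Q$. In that case,
\begin{equation}\label{eq:children}
C_k(z)=
\begin{cases}
\big\{(Q,\,S\cup\{k\}),\ \ (\{k\},\,S\setminus\{k\})\big\}, & B_b\text{ is P},\\[1mm]
\big\{(Q,\,S\setminus\{k\}),\ \ (\{k\},\,(S\setminus\{k\})\cup Q)\big\}, & B_b\text{ is NP}.
\end{cases}
\end{equation}
The second child in each line is called a \emph{crossing}.

\begin{lemma}\label{lem:ring}
The value of $f_z$ just after a ring of clock $i$ equals the value of $\sum_{z'\in C_i(z)}f_{z'}$ just before it.
\end{lemma}
\begin{proof}
A set $V$ is idle after the ring exactly when $V^i$ is idle before it, where the source is never idle. Outside the exceptional case, $Q^i\subseteq B_b$. The updates in $Q$ after the ring are then those in $Q^i$ before it, except possibly for the loser of a collision. A collision in a P block never removes the youngest of these updates, and a collision in an NP block never removes the oldest. This proves the claim in that case.

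In the exceptional case, $S^k=S\setminus\{k\}$. If $B_b$ is P, the youngest update in $Q$ is unchanged when node $k$ was idle, and is the update from node $k$ otherwise. If $B_b$ is NP, the oldest update in $Q$ is unchanged when $Q$ was not idle, and is the update from node $k$, if any, otherwise. These alternatives are the children in \eqref{eq:children}.
\end{proof}

Let $v(z)=\E[f_z]$ and $e(S)=\Prb(S\text{ is idle})$. Define the set of \emph{active} nodes $\Act(z)=\{i:z\notin C_i(z)\}$ and its total rate $\mu(z)=\mu_{\Act(z)}$. The node $\max Q$ is active, so $\mu(z)>0$. Let $\partial S$ be the set of $i\in\{0,\dots,N\}$ such that exactly one of $i$ and $i+1$ is in $S$. Its size is even.

\begin{lemma}\label{lem:rec}
For every state $z$ and every nonempty set $S$ of servers,
\begin{align}
(s+\mu(z))\,v(z)&=\sum_{i=0}^N\mu_i\sum_{z'\in C_i(z)\setminus\{z\}}v(z'),\label{eq:v}\\
\mu_{\partial S}\,e(S)&=\sum_{i\in\partial S}\mu_i\,e(S^i).\label{eq:e}
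\end{align}
The base conditions are $v=0$ on null pairs, $v(\{0\},S)=e(S)$, $e(\emptyset)=1$, and $e(S)=0$ if $0\in S$.
\end{lemma}
\begin{proof}
The process $f_z$ is bounded and has time derivative $-sf_z$ between rings. Its mean is constant in time, so Lemma~\ref{lem:ring} gives
\[
0=-sv(z)+\sum_{i=0}^N\mu_i\Big(\sum_{z'\in C_i(z)}v(z')-v(z)\Big).
\]
This is \eqref{eq:v}. The same argument for $\mathbf 1\{S\text{ is idle}\}$ gives \eqref{eq:e}.
\end{proof}

We next count the states that are needed. A \emph{route} is a sequence of steps from $z_0=(\{N\},\emptyset)$. Each step chooses a ring and moves to a child that is a state different from its parent. Let $\mathcal Z$ consist of $z_0$ and all states reached by routes.

We attach integers, called \emph{walls}, to a route. Initially there are two, $l_m=N-1$ and $r_m=N$. A ring of clock $i$ moves every wall at $i$ to $i-1$. After this move, a crossing into $B_c$ creates two more walls, $l_c=k_c-1$ and $r_c=k_c$. Walls only decrease, and two walls that coincide do so from then on.

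\begin{lemma}\label{lem:walls}
If a route ends at $(Q,S)$ with $Q\subseteq B_b$, then $-1\le l_m\le\dots\le l_b<r_b\le\dots\le r_m\le N$ and
\begin{equation}\label{eq:walls}
Q=(\max\{l_b,k_{b-1}\},r_b],\qquad S=S_*\cup\bigcup_{c>b}S_c,\qquad
S_c=\begin{cases}(l_c,l_{c-1}], & B_c\text{ is P},\\ (r_{c-1},r_c], & B_c\text{ is NP}.\end{cases}
\end{equation}
Here $S_*=(l_b,k_{b-1}]$ if $B_b$ is P, and $S_*=\emptyset$ otherwise. The sets $S$ and $S\cup Q$ are unions of at most $\max\{1,m-1\}$ intervals. No route visits a state twice.
\end{lemma}
\begin{proof}
Let $\rho_i(a)=a-\mathbf 1\{a=i\}$. This map is nondecreasing, and
\begin{equation}\label{eq:preimage}
(a,a']^i=(\rho_i(a),\rho_i(a')]\qquad\text{for }a\le a'.
\end{equation}
Since $V\mapsto V^i$ respects unions, \eqref{eq:walls} is preserved outside the exceptional case.

In the exceptional case, $l_b\le k<r_b$, and $l_b\le k-1$ after the ring. The non-crossing child keeps $Q$. If $B_b$ is P, it also adds $k$ to $S_*^k$, which gives $(l_b,k]$ with the new value of $l_b$, as required. The crossing has $l_{b-1}=k-1$ and $r_{b-1}=k$, so the walls remain ordered. Its new interval $S_b$ is $S_*^k=(l_b,l_{b-1}]$ if $B_b$ is P, and is the old $Q=(r_{b-1},r_b]$ if $B_b$ is NP. This proves \eqref{eq:walls} by induction.

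The set $S_*\cup Q$ is an interval, so $S$ and $S\cup Q$ have at most $m-b+1$ intervals. If $b=1<m$, then $S_*=\emptyset$ because $0\notin S$, and $Q\cup S_2$ is an interval. So there are at most $m-1$ intervals in this case too. Finally, each step lowers $b$ or lowers a wall. Routes therefore have bounded length, which excludes cycles.
\end{proof}

If $b<m$, one wall does not occur in \eqref{eq:walls}. It is $r_m$ if $B_m$ is P, and $l_m$ if $B_m$ is NP. We call the other $2(m-b)+1$ walls \emph{essential}. If $b=m$, we call both walls essential.

\begin{thm}\label{thm:mean}
For Poisson arrivals and any assignment of policies, the mean PAoI is
\begin{equation}\label{eq:main}
\Ab=\frac{1+\mu_N\,w(z_0)}{\mu_N\,\big(1-e(\{N\})\big)} .
\end{equation}
Here $e$ is given by \eqref{eq:e}, $w$ vanishes on null and terminal pairs, and for $z=(Q,S)\in\mathcal Z$,
\begin{equation}\label{eq:w}
\mu(z)\,w(z)=e(S)-e(S\cup Q)+\sum_{i=0}^N\mu_i\sum_{z'\in C_i(z)\setminus\{z\}}w(z').
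\end{equation}
Both recursions terminate, and each equation has $O(m)$ terms. The number of unknowns is $O(N^2)$ for $m=1$. For fixed $m\ge2$, it is at most
\[
\binom{N+2m}{2m-1}+O(N^{2m-2})=(1+o(1))\frac{N^{2m-1}}{(2m-1)!}.
\]
\end{thm}
\begin{proof}
Recursion \eqref{eq:e} terminates by \eqref{eq:preimage}, and \eqref{eq:v} terminates by Lemma~\ref{lem:walls}. So $v(z)$ is a rational function of $s$ with no pole at $0$. Put $w(z)=-\partial_sv(z)|_{s=0}$. Since $v(z)|_{s=0}=e(S)-e(S\cup Q)$, differentiating \eqref{eq:v} gives \eqref{eq:w}. Deliveries occur at rate $\mu_N$ while server $N$ is busy. Thus $\nu=\mu_N(1-e(\{N\}))$ and $\nu\E[T]=\mu_Nw(z_0)$, and \eqref{eq:paoi} gives \eqref{eq:main}.

A state in $\mathcal Z$ is determined by $b$ and its essential walls, which form a nondecreasing sequence in $\{-1,\dots,N\}$. Only rings at these walls or at $k_{b-1}$ give children different from the parent. For $m\ge2$, there are at most $\binom{N+2m}{2m-1}$ states with $b=1$, and $O(N^{2m-2})$ states with $b\ge2$. By Lemma~\ref{lem:walls} and \eqref{eq:preimage}, $e$ is needed only on unions of at most $m-1$ intervals, of which there are $O(N^{2m-2})$. For $m=1$, both counts are $O(N^2)$.
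\end{proof}

The next corollary is proved in the Appendix. Its second case also falls within the two-server analysis of \cite{Zou}.

\begin{cor}\label{cor:two}
For Poisson arrivals and $N=2$, put $\Lambda=\lambda+\mu_1+\mu_2$. With the policies listed in server order,
\begin{align*}
\Ab_{\rm P,NP}&=\frac1\lambda+\frac1{\mu_1}+\frac2{\mu_2}+\frac{(\mu_1+\mu_2)(\lambda+\mu_2)}{(\lambda+\mu_1)\Lambda^2},\\
\Ab_{\rm NP,P}&=\frac1\lambda+\frac2{\mu_1}+\frac1{\mu_2}+\frac1{\mu_1+\mu_2}+\frac1{\lambda+\mu_2}-\frac2\Lambda .
\end{align*}
\end{cor}

\subsection{Distributions of Peak Age and Age}
To reach the age at the monitor, we regard the monitor as an extra preemptive block $B_{m+1}=\{N+1\}$. It has no clock and is never idle, so $e(S)=0$ if $N+1\in S$.

\begin{cor}\label{cor:dist}
For Poisson arrivals and any assignment of policies,
\[
\E[e^{-s\delta}]=v(\{N+1\},\emptyset),\qquad
\E[e^{-sA}]=\frac{v(\{N+1\},\emptyset)-v(\{N+1\},\{N\})}{1-e(\{N\})},
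\]
and the mean AoI is $w(\{N+1\},\emptyset)$. For fixed $m\ge1$, recursions \eqref{eq:v}, \eqref{eq:e} and \eqref{eq:w} evaluate these quantities with $O(N^{2m+1})$ unknowns.
\end{cor}
\begin{proof}
The arguments above did not use that adjacent blocks have different policies. They therefore apply with $m+1$ blocks and the initial state $(\{N+1\},\emptyset)$. The states with $Q=\{N+1\}$ have $S=(l,N]$ for some $0\le l\le N$. Node $l$ is active, so $\mu(z)>0$ still holds. The AoI formulas follow from the definitions of $v$ and $w$. Weighting each delivery by $e^{-s\delta}$ just before it gives $\nu\E[e^{-sA}]=\mu_N\E[e^{-s\delta};\text{ server $N$ is busy}]$, which is the PAoI formula.
\end{proof}

\section{Optimality of the Recursion among Linear Schemes}\label{sec:lower}
By Theorem~\ref{thm:mean}, $\Ab$ is a rational function of $\mu_0,\dots,\mu_N$. We show that its denominator has many distinct linear factors even after all cancellations.

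Let $m\ge2$ and $n=2m-1$, and fix a set $I=\{i_1<\dots<i_n\}\subseteq B_1$. Call a rational function of the rates \emph{regular} if $\mu_I$ does not divide its reduced denominator. Call it a \emph{unit} if, in addition, $\mu_I$ does not divide its numerator. We write $F\equiv F'$ if $F-F'$ is regular. Sums and products of regular functions are regular, and a unit times a non-regular function is not regular. Every $e(S)$ is regular, because \eqref{eq:e} divides only by sums of an even number of rates.

Consider a state with $b=1$. Since the policies of the blocks alternate, the intervals $S_2,S_3,\dots,S_m$ are
\[
(r_1,r_2],\ (l_3,l_2],\ (r_3,r_4],\dots\ \text{ if $B_1$ is P},\qquad
(l_2,l_1],\ (r_2,r_3],\ (l_4,l_3],\dots\ \text{ if $B_1$ is NP}.
\]
They group all but one of the $n$ essential walls into $m-1$ pairs of neighbors. The unpaired wall is $l_1$ if $B_1$ is P, and $r_1$ if $B_1$ is NP. Its rank among the essential walls is odd, and we denote it by $q=2h+1$. Let $z_I$ be the state with $b=1$ whose essential walls are $i_1,\dots,i_n$.

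\begin{lemma}\label{lem:reach}
The state $z_I$ belongs to $\mathcal Z$, and $w(z_0)\equiv R\,w(z_I)$ for a unit $R$.
\end{lemma}
\begin{proof}
\emph{Active nodes.} If no essential wall is at $i$, the non-crossing child under ring $i$ equals its parent. So every active node carries an essential wall. Conversely, suppose that $b=1$ and that the essential walls are distinct and positive. By the pairing above, each of them is in $\partial S\cup\partial Q$ and is therefore active. States with $b\ge2$ have fewer than $n$ essential walls. Hence $\Act(z_I)=I$, no other state in $\mathcal Z$ has this active set, and every route to $z_I$ ends with its essential walls at $i_1,\dots,i_n$. Call these $n$ walls \emph{final}.

\emph{A route exists.} For $b=m,\dots,2$, lower $l_b$ to its final position through non-crossing children, and then take the crossing into $B_{b-1}$. If $l_m$ is not final, lower it only to $k_{m-1}$. Afterwards lower $l_1,r_1,r_2,\dots$ to their final positions, in this order. A final wall $l_b$ with $b\ge2$ ends at or below $k_1-2$, and the final walls are placed in increasing order, so no ring disturbs a wall already placed. Thus $z_I$ is reached.

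\emph{The coefficient.} Expand $w(z_0)$ by \eqref{eq:w}, stopping whenever $z_I$ is met. This never divides by $\mu_I$. Therefore $w(z_0)\equiv Rw(z_I)$, where
\begin{equation}\label{eq:R}
R=\sum_{\text{routes to }z_I}\ \prod_{\text{steps}}\frac{\mu_i}{\mu(z)}
\end{equation}
is regular. In each factor, $z$ is the state that the step leaves and $i$ is its ring.

It remains to find a real point with $\mu_I=0$ at which $R\ne0$. Choose nonzero numbers $\mu_1<\dots<\mu_{k_1}$ with $\mu_I=0$, and choose all other rates larger than $\sum_{i=1}^{k_1}|\mu_i|$. Along a route to $z_I$, the final walls are always distinct and never below their final positions.

Every denominator in \eqref{eq:R} is positive at this point. For $b\ge2$, the active node $\max Q$ has a rate that outweighs all negative rates. For $b=1$ and $z\ne z_I$, the active nodes are the final walls. They are coordinatewise at least $i_1,\dots,i_n$, with one strict inequality, so $\mu(z)>\mu_I=0$.

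The sign of a numerator depends only on the steps with a ring $i\le k_1$. One of them is the crossing into $B_1$. It moves no final wall, since that wall would land on $l_1$. Each of the others moves exactly one final wall. Here we use that the non-final wall matters only when $b=m$, and then only through rings $i>k_{m-1}\ge k_1$. Each final wall is created at a fixed position and ends at a fixed position. So, for each $i\le k_1$, all routes use ring $i$ equally often. All terms of \eqref{eq:R} are thus nonzero and have the same sign.
\end{proof}

For the next lemma we recall two classical identities. For a set $J$ of $d$ servers, let $\pi=(\pi_1,\dots,\pi_d)$ range over the orderings of $J$, and put $\pi[k,l]=\{\pi_k,\dots,\pi_l\}$. Integrating over the increments $t_k-t_{k-1}$ gives
\begin{equation}\label{eq:H}
H(J):=\int_{0<t_1<\dots<t_d}\det[e^{-\mu_jt_k}]_{j\in J,\,k\le d}\,{\rm d}t=\sum_\pi\sgn(\pi)\prod_{k=1}^d\frac1{\mu_{\pi[k,d]}},
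\end{equation}
with $H(\emptyset)=1$. By de Bruijn's formula \cite{dB}, for even $d$, $H(J)$ is the Pfaffian of the antisymmetric matrix with entries $H(\{j,j'\})$, $j<j'$ in $J$. Together with Schur's Pfaffian identity \cite{Schur}, de Bruijn's formula also gives, for every $d$,
\begin{equation}\label{eq:schur}
H(J)=\prod_{j\in J}\frac1{\mu_j}\prod_{\substack{j,j'\in J\\ j<j'}}\frac{\mu_j-\mu_{j'}}{\mu_j+\mu_{j'}} .
\end{equation}

\begin{lemma}\label{lem:pole}
The function $w(z_I)$ is not regular.
\end{lemma}
\begin{proof}
The denominator of $w(z_I)$ is a product of forms $\mu_J$. Suppose that $w(z_I)$ is regular and has a finite limit $w_\infty$ as $\lambda\to\infty$. Comparing leading coefficients in $\lambda$ shows that $w_\infty$ is then regular. We prove that the limit exists and is not regular.

\emph{Step 1: the limit.} Start $n$ walkers at $i_1,\dots,i_n$ at time $0$ and run them backward in time. A walker at $i\ge1$ jumps to $i-1$ at each ring of clock $i$. Let $\tau_1\le\dots\le\tau_n$ be the times they take to reach $0$. These times are independent of the arrivals. By \eqref{eq:preimage}, the path of an update generated at time $-t$ is in $(i_a,i_{a+1}]$ at time $0$ exactly when $\tau_a<t<\tau_{a+1}$. So, given the server clocks, the probability that $(i_a,i_{a+1}]$ is idle tends to
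\[
\chi_a=\mathbf 1\{\tau_a=\tau_{a+1}\}.
\]

Write $z_I=(Q,S)$ with $Q=(i_p,i_{p+1}]$ and $S=\bigcup_{a\in K_*}(i_a,i_{a+1}]$. Here $|K_*|=m-1$ and $p\notin K_*$. If $B_1$ is P, then $p=q$ and $x_Q$ is the smallest arrival age in $(\tau_q,\tau_{q+1})$. If $B_1$ is NP, then $p=q-1$ and $x_Q$ is the largest arrival age in $(\tau_{q-1},\tau_q)$. In both cases, $x_Q\le\tau_n$, and $x_Q\to\tau_q$ in probability on $\{\chi_p=0\}$. With $\chi_K=\prod_{a\in K}\chi_a$, dominated convergence gives
\[
w_\infty=\E[\tau_q\chi_{K_*}]-\E[\tau_q\chi_{K_*\cup\{p\}}].
\]

\emph{Step 2: reduction to walkers that never meet.} We claim that $\tau_q\chi_K$ is a function of fewer than $n$ walkers whenever $K\ne K_*$. If $K$ contains both $a-1$ and $a$, then $\chi_{a-1}\chi_a=\mathbf 1\{\tau_{a-1}=\tau_{a+1}\}$. Walker $a$ can then be omitted, after replacing $\tau_q$ by $\tau_{q-1}$ if $a=q$. Otherwise $K$ describes disjoint pairs of neighbors. Since $n$ is odd, the only such family that covers all walkers other than $q$ is $K_*$. So some walker other than $q$ does not occur, and the claim follows.

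The mean of such a function is computed by repeatedly conditioning on the next jump of the remaining walkers. This divides only by forms $\mu_J$ with $|J|<n$, so the mean is regular. Expanding the product $\prod_{a<n}(1-\chi_a)$, we obtain
\begin{equation}\label{eq:distinct}
w_\infty\equiv\E[\tau_q\chi_{K_*}]\equiv(-1)^{m-1}\,\E[\tau_q;\ \tau_1<\dots<\tau_n].
\end{equation}

\emph{Step 3: the determinant.} For distinct rates, $\tau_a$ has density $g_a(t)=\sum_j\gamma_{aj}e^{-\mu_jt}$. Here $\gamma_{aj}=0$ for $j>i_a$, and
\[
\gamma_{aj}=\mu_j\prod_{1\le l\le i_a,\ l\ne j}\frac{\mu_l}{\mu_l-\mu_j}\qquad\text{for }1\le j\le i_a .
\]
By \eqref{eq:KM} and the Cauchy--Binet formula, the last expectation in \eqref{eq:distinct} equals
\[
\sum_{|J|=n}\det[\gamma_{aj}]_{a\le n,\,j\in J}\ F(J),\qquad
F(J)=\int_{0<t_1<\dots<t_n}t_q\det[e^{-\mu_jt_k}]_{j\in J,\,k\le n}\,{\rm d}t .
\]
The denominator of $F(J)$ involves only sums over subsets of $J$, so all terms with $J\ne I$ are regular. For $J=I$, the matrix $[\gamma_{aj}]$ is triangular and its determinant is a unit. It remains to show that $F(I)$ is not regular.

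\emph{Step 4: the pole.} If $t_q$ is replaced by $e^{-st_q}$, the integral defining $F(I)$ becomes $G(s)/(s+\mu_I)$, where
\[
G(s)=\sum_\pi\sgn(\pi)\prod_{k=2}^q\frac1{s+\mu_{\pi[k,n]}}\prod_{k=q+1}^n\frac1{\mu_{\pi[k,n]}}
\]
and $\pi$ ranges over the orderings of $I$. All sets $\pi[k,n]$ here are nonempty proper subsets of $I$. So $(G(s)-G(0)-sG'(0))/s^2$ becomes a regular function when we put $s=-\mu_I$. Hence
\[
F(I)=\frac{G(0)-\mu_IG'(0)}{\mu_I^2}\equiv\frac{G(-\mu_I)}{\mu_I^2}.
\]

At $s=-\mu_I$, the first product in $G$ equals $\prod_{k=1}^{2h}1/\mu_{\pi[1,k]}$. Group the orderings by $U=\pi[1,2h]$, $j=\pi_q$ and $V=\pi[q+1,n]$. Reversing $2h$ entries has sign $(-1)^h$, and moving $j$ past them has sign $+1$. By \eqref{eq:H},
\[
G(-\mu_I)=(-1)^h\sum_{j\in I}\sgn(j,I\setminus\{j\})\sum_{\substack{U\sqcup V=I\setminus\{j\}\\|U|=2h}}\sgn(U,V)\,H(U)H(V).
\]
Here $\sgn(\cdot,\cdot)$ is the sign of the concatenation of two increasing lists. Expand $H(U)$ and $H(V)$ as Pfaffians. Each perfect matching of $I\setminus\{j\}$ then occurs, with its Pfaffian sign, once for every choice of $h$ of its $m-1$ pairs. The inner sum is therefore $\binom{m-1}{h}H(I\setminus\{j\})$. Splitting \eqref{eq:H} according to $\pi_1$ gives $\sum_j\sgn(j,I\setminus\{j\})H(I\setminus\{j\})=\mu_IH(I)$. We conclude that
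\[
F(I)\equiv(-1)^h\binom{m-1}{h}\frac{H(I)}{\mu_I}.
\]
Since $n\ge3$, \eqref{eq:schur} shows that $H(I)$ is a unit. So $F(I)$ is not regular.
\end{proof}

Fix an assignment of policies. A \emph{linear scheme of size $d$} is a $d\times d$ system $\mathbf L\mathbf y=\mathbf c$, with $\det\mathbf L$ not identically zero, together with an identity of rational functions
\[
\Ab=\frac{a_0+\mathbf a^{\mathsf T}\mathbf y}{b_0+\mathbf b^{\mathsf T}\mathbf y}.
\]
All entries of $\mathbf L,\mathbf c,\mathbf a,\mathbf b,a_0,b_0$ are required to be affine in $\mu_0,\dots,\mu_N$. Balance equations and SHS moment equations have such coefficients, and Theorem~\ref{thm:mean} provides a linear scheme.

\begin{thm}\label{thm:lower}
Consider Poisson arrivals and any assignment with $m\ge2$ blocks. The reduced denominator of $\Ab$ is divisible by $\mu_I$ for every $I\subseteq B_1$ with $|I|=2m-1$. Every linear scheme has size at least $\binom{|B_1|}{2m-1}-1$. Consequently:
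\begin{enumerate}
\item For fixed $m\ge2$, the least size of a linear scheme, maximized over assignments with $m$ blocks, is $(1+o(1))N^{2m-1}/(2m-1)!$.
\item For some assignments with $m=\lfloor N/5\rfloor$, every linear scheme has size at least $2^{4N/5-o(N)}$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:reach} and~\ref{lem:pole}, $w(z_0)$ is not regular. Since $w(z_0)=(\nu\Ab-1)/\mu_N$ and $\nu$ is regular, $\Ab$ is not regular either. The forms $\mu_I$ are pairwise coprime, so the reduced denominator of $\Ab$ has degree at least $\binom{|B_1|}{2m-1}$. By Cramer's rule, a scheme of size $d$ writes $\Ab$ as a ratio of polynomials of degree at most $d+1$. This proves the size bound.

If $B_2,\dots,B_m$ are single servers, the bound is $\binom{N-m+1}{2m-1}-1$. Together with Theorem~\ref{thm:mean}, this gives the first consequence. Stirling's formula gives the second.
\end{proof}

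\section{Age under General Arrivals}\label{sec:general}
We now let the arrivals form any stationary ergodic simple point process of rate $\lambda\in(0,\infty)$, independent of the server clocks. Let $X$ be a typical inter-arrival time, so that $\E[X]=1/\lambda$. Let $W$ and $W'$ be sums of independent exponential variables of rates $\mu_1,\dots,\mu_N$, with $X,W,W'$ independent. Define
\[
\mathcal E=\{|W-W'|<X\}.
\]
We write $\Ab_{\rm P}$ and $\Ab_{\rm NP}$ for the mean PAoI when all servers are P and when all are NP.

\begin{thm}\label{thm:general}
For such arrivals, every assignment of policies satisfies $\Ab_{\rm P}\le\Ab\le\Ab_{\rm NP}$, where
\[
\Ab_{\rm P}=\frac{\E[X]+\E[W;\mathcal E]-\frac12\E[X;\mathcal E^c]}{\Prb(\mathcal E)},\qquad
\Ab_{\rm NP}=\frac{\E[X]+\E[W;\mathcal E]+\frac12\E[X;\mathcal E^c]}{\Prb(\mathcal E)} .
\]
In particular, $\Ab_{\rm P}$ and $\Ab_{\rm NP}$ depend neither on the order of the servers nor on correlations between inter-arrival times.
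\end{thm}
\begin{proof}
Group the updates by the time at which their paths leave server $N$. Each group consists of consecutive updates, and exactly one member is delivered at that time. This is the last member if all servers are P, and the first if all are NP. With \eqref{eq:paoi}, this proves the inequalities.

Consider consecutive arrivals at times $0$ and $X$, whose paths exit at times $t_1\le t_2$. The earlier one ends a group, and the later one begins a group, exactly when $t_1<t_2$. Therefore $\nu=\lambda\Prb(t_1<t_2)$. Moreover, $\nu\E[T]$ equals $\lambda\E[t_1;t_1<t_2]$ under P and $\lambda\E[t_2-X;t_1<t_2]$ under NP. Put $D=W-W'$. Conditioning on $X$ and applying \eqref{eq:KM} with $n=2$ gives
\begin{align*}
\Prb(t_1<t_2)&=\Prb(D<X)-\Prb(D>X)=\Prb(\mathcal E),\\
\E[t_1;t_1<t_2]&=\E[W;D<X]-\E[X+W';D>X]=\E[W;\mathcal E]-\tfrac12\E[X;\mathcal E^c],\\
\E[t_2-X;t_1<t_2]&=\E[W';D<X]-\E[W-X;D>X]=\E[W;\mathcal E]+\tfrac12\E[X;\mathcal E^c].
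\end{align*}
The last equality in each line uses the symmetry between $W$ and $W'$. Substitution in \eqref{eq:paoi} finishes the proof.
\end{proof}

For Poisson arrivals, these expectations reduce to one-dimensional integrals. Put
\[
M=\sum_{i=0}^N\frac1{\mu_i},\qquad \sigma^2=\sum_{i=0}^N\frac1{\mu_i^2},\qquad
\Phi(\omega)=\prod_{i=0}^N\frac{\mu_i^2}{\mu_i^2+\omega^2},\qquad
\beta_i=\frac{\int_{\mathbb R}\frac{\omega^2}{\mu_i^2+\omega^2}\,\Phi(\omega)\,{\rm d}\omega}{\int_{\mathbb R}\Phi(\omega)\,{\rm d}\omega}.
\]

\begin{cor}\label{cor:poisson}
For Poisson arrivals, $\nu=\frac1\pi\int_{\mathbb R}\Phi$ and
\[
\Ab_{\rm P}=M+\frac1{2\nu}-\sum_{i=0}^N\frac{\beta_i}{\mu_i},\qquad
\Ab_{\rm NP}=\Ab_{\rm P}+\frac1\nu-\frac{2(1-\beta_0)}\lambda .
\]
Every assignment satisfies $M\le\Ab\le M+\frac{3\sqrt\pi}2\sigma$, and $\Ab_{\rm P}\le M+\frac{\sqrt\pi}2\sigma$. Neither constant can be lowered uniformly over $N$, the rates and the assignments concerned.
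\end{cor}
\begin{proof}
We have $\Prb(\mathcal E\mid W,W')=e^{-\lambda|D|}=\frac1\pi\int_{\mathbb R}\frac{\lambda\cos(\omega D)}{\lambda^2+\omega^2}\,{\rm d}\omega$. The characteristic function of $W$ gives
\[
\E[\cos\omega D]=\prod_{i=1}^N\frac{\mu_i^2}{\mu_i^2+\omega^2},\qquad
\E[W\cos\omega D]=\E[\cos\omega D]\sum_{i=1}^N\frac{\mu_i}{\mu_i^2+\omega^2}.
\]
Hence $\nu=\lambda\Prb(\mathcal E)=\frac1\pi\int\Phi$ and $\E[W\mid\mathcal E]=\sum_{i\ge1}(1-\beta_i)/\mu_i$. Also,
\[
\E[X;\mathcal E]=\E\big[(\lambda^{-1}+|D|)e^{-\lambda|D|}\big]=\frac{\Prb(\mathcal E)}\lambda-\partial_\lambda\Prb(\mathcal E)=\frac{2(1-\beta_0)}\lambda\Prb(\mathcal E).
\]
Theorem~\ref{thm:general} now gives the two formulas.

The identity $\int\Phi=-\int\omega\Phi'$ yields $\sum_i\beta_i=\frac12$, so $0\le\sum_i\beta_i/\mu_i\le\sigma/2$. From $e^{-\sigma^2\omega^2}\le\Phi(\omega)\le(1+\sigma^2\omega^2)^{-1}$ we get $\sigma\le1/\nu\le\sqrt\pi\,\sigma$. The bounds follow.

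If $\lambda$ and all service rates equal $1$, then $M=\sigma^2=N+1$, $\beta_i=1/(2N+2)$ and $\nu=4^{-N}\binom{2N}N\sim1/\sqrt{\pi N}$. So $(\Ab_{\rm P}-M)/\sigma\to\sqrt\pi/2$ and $(\Ab_{\rm NP}-M)/\sigma\to3\sqrt\pi/2$.
\end{proof}

\section{Numerical Results and Discussion}
For $N=2$ and $\lambda=\mu_1=\mu_2=1$, Corollaries~\ref{cor:two} and~\ref{cor:poisson} give the following exact values. The two pure cases agree with the formulas of \cite{Sinha}.
\begin{center}
\begin{tabular}{c|cccc}
Policies & P, P & P, NP & NP, P & NP, NP\\ \hline
$\Ab$ & $23/6$ & $38/9$ & $13/3$ & $29/6$
\end{tabular}
\end{center}
The order of the servers is irrelevant in a pure tandem, but it matters in a mixed one. For $\mu_1=\mu_2=1$ and every $\lambda$,
\[
\Ab_{\rm NP,P}-\Ab_{\rm P,NP}=\frac{\lambda^2(\lambda+3)}{2(\lambda+1)(\lambda+2)^2}>0 .
\]
So if only one of two identical servers can preempt, it should be the first.

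To illustrate the sizes, take $N=50$ and $m=2$. There are $2^{50}$ occupancy patterns. The count in the proof of Theorem~\ref{thm:mean} gives at most $\binom{54}3+\binom{53}2+\binom{51}2=27457$ unknowns. If the first block has $49$ servers, Theorem~\ref{thm:lower} shows that no linear scheme has fewer than $18423$.

\section{Conclusion}
For Poisson arrivals, we computed the PAoI and the AoI of a bufferless exponential tandem under every assignment of preemptive and non-preemptive policies. The number $m$ of blocks governs the cost. For fixed $m\ge2$, the smallest linear scheme for the mean PAoI has $(1+o(1))N^{2m-1}/(2m-1)!$ unknowns in the worst case. This lower bound does not rule out other kinds of algorithms, or smaller systems for special rates such as identical servers. For stationary ergodic arrivals, the two pure tandems have explicit mean PAoI and bound all mixed ones. We leave open the best placement of a given number of preemptive servers when $N>2$.

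\section*{Appendix}
\begin{proof}[Proof of Corollary~\ref{cor:two}]
Write $e_1$, $e_2$ and $e_{12}$ for $e(\{1\})$, $e(\{2\})$ and $e(\{1,2\})$. By \eqref{eq:e},
\[
e_1=\frac{\mu_1}{\lambda+\mu_1},\qquad e_{12}=\frac{\mu_2e_1}{\lambda+\mu_2},\qquad e_2=\frac{\mu_1e_{12}+\mu_2}{\mu_1+\mu_2}.
\]
Therefore
\[
\nu=\mu_2(1-e_2)=\mu_1(e_2-e_{12})=\frac{\lambda\mu_1\mu_2\Lambda}{(\lambda+\mu_1)(\lambda+\mu_2)(\mu_1+\mu_2)},\qquad
\frac1\nu=\frac1\lambda+\frac1{\mu_1}+\frac1{\mu_2}-\frac1\Lambda .
\]

For the assignment (P, NP), \eqref{eq:w} gives $w(\{1\},\emptyset)=\lambda/(\lambda+\mu_1)^2$ and
\[
\Lambda\,w(\{1\},\{2\})=\frac\nu{\mu_1}+\mu_2\,w(\{1\},\emptyset),\qquad
\mu_2\,w(z_0)=\frac\nu{\mu_2}+\mu_1\,w(\{1\},\{2\}).
\]
Hence
\[
\E[T]=\frac{\mu_2w(z_0)}\nu=\frac1{\mu_2}+\frac1\Lambda+\frac{(\mu_1+\mu_2)(\lambda+\mu_2)}{(\lambda+\mu_1)\Lambda^2}.
\]

For the assignment (NP, P), \eqref{eq:w} gives $\mu_1w(\{1\},\emptyset)=\lambda/(\lambda+\mu_1)$ and
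\begin{align*}
(\lambda+\mu_2)\,w(\{2\},\{1\})&=e_1-e_{12}+\mu_1w(\{1\},\emptyset)=\frac{\lambda\Lambda}{(\lambda+\mu_1)(\lambda+\mu_2)},\\
(\mu_1+\mu_2)\,w(z_0)&=\frac\nu{\mu_2}+\mu_1w(\{1\},\emptyset)+\mu_1w(\{2\},\{1\}).
\end{align*}
Hence
\[
\E[T]=\frac1{\mu_1+\mu_2}+\frac1{\mu_1}-\frac1\Lambda+\frac1{\lambda+\mu_2}.
\]
Adding $1/\nu$ in each case gives the stated formulas.
\end{proof}

\end{document}
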